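# Uniform Quantum Fisher Efficiency of Natural Gradient Descent on the Full State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher efficiency theorem of Patel et al. for online natural gradient descent in the Bogoliubov-Kubo-Mori (BKM) metric is asymptotic, assumes that the iterates converge, and requires a regular target. We remove these three restrictions for the model of all density operators on $\mathbb C^N$, with error measured by the expected relative entropy from the target to the estimate. Our descent rule measures one copy per step, uses learning rate $(1+\eta)/t$, and keeps its eigenvalues above a decreasing floor. It converges for every target, of any rank. After any number $n$ of steps, its risk matches a lower bound for all adaptive single-copy learners on states of the same spectrum, up to a factor $1+O(\eta)$ and an additive $O(\eta^{-11}N^3/n)$. We obtain the corresponding optimum for collective measurements up to an additive $O(N^2/n)$. Consequently, as $\varepsilon\to0$ and uniformly in $N$, the optimal number of copies for worst-case risk $\varepsilon$ is $(1+o(1))\lfloor N^2/4\rfloor\varepsilon^{-1}\log(1/\varepsilon)$ with collective measurements. With single-copy measurements it is $(1+o(1))\kappa_N\varepsilon^{-1}\log(1/\varepsilon)$, where $\kappa_N=\Theta(N^3)$ is the value of an explicit concave program.

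# Chapter 1. Introduction

Learning a quantum state consumes copies of it, and copies are often the scarcest resource in an experiment. Thermal states make this accounting delicate. As the temperature falls, their eigenvalues spread over many orders of magnitude, and a given sample resolves only some of them.

Quantum Hamiltonian-based models (QHBMs) [19] learn such states by minimizing the quantum relative entropy. Following Amari's classical analysis [1], Patel et al. [14, Theorem 3.2.1] and Sbahi et al. [16, Theorem IV.1] state that online natural gradient descent on this loss asymptotically saturates the BKM Cramér-Rao bound. They assume a nonsingular information matrix and convergence to the optimum. Their covariance is a BKM covariance of observables that need not commute. Read as a statement about the iterates of the full model, it predicts a risk of $(N^2-1)/(2n)$, which measurements cannot in general reach.

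Two lines of work address what measurements can reach. Local estimation theory gives exact constants near a fixed regular state, both for adaptive single-copy measurements [6, 8] and for collective ones [11, 21], with recent explicit constructions in [12, 18]. These results are not uniform as eigenvalues approach zero, where the BKM metric diverges.

Worst-case tomography gives uniform guarantees but not constants. Ferrie and Blume-Kohout [3] found that non-adaptive tomography has relative entropy risk of order $n^{-1/2}$. The closest earlier work is that of Flammia and O'Donnell [4]. They reach relative entropy $\varepsilon$ with high probability from $\tilde O(N^3/\varepsilon)$ copies measured singly, or from $\tilde O(N^2/\varepsilon)$ copies measured collectively. The trace distance lower bounds of [2, 9] match these up to logarithmic factors.

In this work, we prove a Fisher efficiency theorem that holds at every state and every sample size, together with a finite-sample Cramér-Rao bound that has the same leading term. This determines the logarithm and the leading constant of the minimax risk for both kinds of measurement. To our knowledge, neither constant was known for general $N$, nor was the dependence on the spectrum at finite sample size.

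Our scope is narrower than that of [14] in two respects. We treat the full state space rather than arbitrary submodels, and we treat learning from copies rather than thermal state preparation. We have not optimized the constants in the remainder terms.

# Chapter 2. Background

Throughout, $N\ge2$, logarithms are natural, and a scalar added to a matrix stands for a multiple of the identity. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert-Schmidt norms. The letter $C$ denotes an absolute constant whose value may change between occurrences.

## 2.1 Divergences and the BKM Metric

Let $A\succeq0$ and $B\succ0$ have eigenvalues $a_i$ and $b_k$. As in [13], we use the doubly stochastic matrix of eigenvector overlaps, and write
$$\langle f\rangle=\sum_{i,k}|\langle a_i|b_k\rangle|^2f(a_i,b_k).$$
With $d(a,b)=a\log(a/b)-a+b$, the relative entropy and the squared Hellinger distance are
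$$D(A\|B)=\operatorname{tr}[A(\log A-\log B)-A+B]=\langle d\rangle,\qquad H(A,B)=\|\sqrt A-\sqrt B\|_2^2=\langle(\sqrt a-\sqrt b)^2\rangle .$$
Cauchy-Schwarz gives $\langle|\sqrt a-\sqrt b|\rangle\le\sqrt{NH}$, and partial fractions give
$$d(a,b)=\int_0^\infty\frac{x\,(a-b)^2}{(a+x)(b+x)^2}\,dx. \tag{2.1}$$

Normalizing an estimate never increases the loss. Indeed, for a state $\rho$ we have $D(\rho\|B/\operatorname{tr}B)\le D(\rho\|B)$, because $\log y\le y-1$. For $s>0$ we also have
$$d(a,b)-d(a+s,b)=\int_0^s\log\frac b{a+x}\,dx\le s\log\frac b{a+s}+s.$$
Summing, and then using $\log y\le2(\sqrt y-1)$, we obtain
$$D(A\|B)-D(A+s\|B)\le s\log\frac{\det B}{\det(A+s)}+Ns\le H(A+s,B)+2Ns. \tag{2.2}$$

The BKM inner product of Hermitian matrices at $B$ is
$$\langle X,Y\rangle_B=\int_0^\infty\operatorname{tr}[X(B+x)^{-1}Y(B+x)^{-1}]\,dx .$$
It satisfies $\langle B,Y\rangle_B=\operatorname{tr}Y$. The squared norm $\|Y\|_B^2$ is decreasing in $B$ and homogeneous of degree $-1$ in $B$.

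## 2.2 Learning with the Full Model

A *learner* measures $n$ copies of an unknown state $\rho$ and returns a state $\hat\rho_n$. Its *risk* is $\mathbb E D(\rho\|\hat\rho_n)$, the expected excess loss of quantum modular Hamiltonian learning. A *collective* learner may use any POVM on all copies. A *single-copy* learner measures one copy at a time, with POVMs that may depend on earlier outcomes. Every positive definite estimate is a QHBM, with modular Hamiltonian $-\log\hat\rho_n$.

An *unbiased measurement* $X$ is a finite POVM on one copy, with outcomes labelled by Hermitian matrices, such that $\mathbb E_\rho X=\rho$ for every state $\rho$. At a full-rank state, the single-copy Cramér-Rao constant of the local theory [6, 8] for our loss is
$$c(\rho)=\tfrac12\inf_X\mathbb E_\rho\|X-\rho\|_\rho^2=\tfrac12\Big(\inf_X\mathbb E_\rho\|X\|_\rho^2-1\Big).$$
The quantum Cramér-Rao inequality gives $c(\rho)\ge(N^2-1)/2$.

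## 2.3 Spectral Functionals

For $x\in\mathbb R^N$ put
$$F(x)=\sum_j\Big(\sum_i\sqrt{(x_i-x_j)_+}\Big)^2 .$$
For $B\succ0$ with eigenvalues $b_1\ge\dots\ge b_N$, define
$$\Gamma(B)=F(\log b_1,\dots,\log b_N),\qquad \Lambda(B)=\sum_{i<j}\log\frac{b_i}{b_j}.$$
The risks of single-copy and collective learning will be governed respectively by
$$\Gamma_n(\rho)=\Gamma(\rho+N^2/n),\qquad\Lambda_n(\rho)=\Lambda(\rho+N/n).$$
Both $\Gamma(\rho+s)$ and $\Lambda(\rho+s)$ are nonincreasing in $s$.

With $\delta_i=|x_i-y_i|$, we have $\sqrt{(x_i-x_j)_+}\le\sqrt{(y_i-y_j)_+}+\sqrt{\delta_i+\delta_j}$. The Minkowski and Cauchy-Schwarz inequalities therefore give
$$\sqrt{F(x)}\le\sqrt{F(y)}+N\sqrt{2\|x-y\|_1}. \tag{2.3}$$

# Chapter 3. Theory

## 3.1 Measured Natural Gradient Descent

The derivative of $\sigma\mapsto D(\rho\|\sigma)$ in the direction $Y$ is $\langle\sigma-\rho,Y\rangle_\sigma$. In mixture coordinates the BKM natural gradient is therefore $\sigma-\rho$. An unbiased measurement turns the online rule of [14] into
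$$\sigma\leftarrow\sigma+\gamma(X-\sigma). \tag{3.1}$$
We run this rule on positive matrices and normalize only the output. Two ideas make it work near the boundary of the state space.

**Idea 1.** Errors that couple a large eigenvalue to a small one cost the logarithm of their ratio. The measurement should divide its effort accordingly.

**Idea 2.** Eigenvalues that the data cannot yet resolve should be held at a floor, so that each step is small relative to the iterate.

Fix $\eta\in(0,1/4]$. Given $\sigma\succ0$ with eigenvalues $q_1\ge\dots\ge q_N$ and eigenvectors $|i\rangle$, put
$$\ell_{ij}=\Big(\log\frac{q_i}{q_j}\Big)_+,\qquad u_{ji}=\frac\eta N+(1-\eta)\frac{\sqrt{\ell_{ij}}}{\sum_k\sqrt{\ell_{kj}}},$$
with $u_{ji}=1/N$ when the denominator vanishes. Thus $\sum_iu_{ji}=1$. The *two-level measurement* for $\sigma$ has the following outcomes.

- For each $j$, the POVM element $u_{jj}|j\rangle\langle j|$ has label $X=|j\rangle\langle j|/u_{jj}$.
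- For each $i<j$ and each fourth root of unity $\zeta$, let $v=\frac12(\sqrt{u_{ij}}\,|i\rangle+\zeta\sqrt{u_{ji}}\,|j\rangle)$. The element $|v\rangle\langle v|$ has label $X=(\bar\zeta|i\rangle\langle j|+\zeta|j\rangle\langle i|)/\sqrt{u_{ij}u_{ji}}$.

Summing over $\zeta$ shows that this is an unbiased measurement, with
$$\mathbb E_\rho|X_{ij}|^2=\frac{\rho_{ii}}{u_{ji}}+\frac{\rho_{jj}}{u_{ij}}\quad(i\ne j),\qquad\mathbb E_\rho X_{jj}^2=\frac{\rho_{jj}}{u_{jj}}. \tag{3.2}$$
Measuring pairs of levels and adapting to an estimated eigenbasis are established devices [2, 4]. The sharp constant comes from the weights $u_{ji}$.

We isolate the properties that the analysis uses. Let $\sigma\succeq s>0$. For a state $\rho$, write $A=\rho+s$, $\chi=\|A-\sigma\|_\sigma^2$ and $R=(\sigma+x)^{-1}$, and set
$$T_D=\mathbb E_\rho\int_0^\infty\operatorname{tr}[ARXRXR]\,dx,\qquad T_H=\frac2\pi\,\mathbb E_\rho\int_0^\infty\operatorname{tr}[\sqrt A\,RXRXR]\sqrt x\,dx .$$
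An unbiased measurement is *admissible at* $(\sigma,s)$ if all its labels satisfy $\|\sigma^{-1/2}X\sigma^{-1/2}\|\le N/(\eta s)$ and, for every state $\rho$,
$$T_D\le(1+4\eta)\Gamma(\sigma)+\frac{6N^2}{\eta^2}\Big(N+\frac\chi s\Big),\qquad T_H\le\frac{6N^2}{\eta^2}\Big(N+\frac\chi s\Big). \tag{3.3}$$
Appendix A.1 shows that the two-level measurement is always admissible. We call an admissible measurement *greedy* if $\mathbb E_\sigma\|X\|_\sigma^2$ is within $\eta$ of its infimum over admissible measurements. Here $\mathbb E_\sigma$ weights the POVM element $E$ by $\operatorname{tr}[\sigma E]$.

Below, $\max\{B,s\}$ denotes $B$ with every eigenvalue smaller than $s$ raised to $s$.

**Algorithm 1: Measured Natural Gradient Descent**

1. Set $S=\eta^{-7}N^2$, $s_t=S/t$ and $t_0=\lceil NS\rceil$.
2. For $t\le t_0$, obtain $X_t$ from the two-level measurement for the identity matrix, and set $\sigma_t=\max\{(X_1+\dots+X_t)/t,\ s_t\}$.
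3. For $t\ge t_0$, obtain $X_{t+1}$ from a measurement admissible at $(\sigma_t,s_t)$, and set
$$\sigma_{t+1}=\max\Big\{\sigma_t+\frac{1+\eta}t\,(X_{t+1}-\sigma_t),\ s_{t+1}\Big\}.$$
4. At any time $n$, report $\hat\rho_n=\sigma_n/\operatorname{tr}\sigma_n$.

The average in line 2 is the rule (3.1) with rate $1/t$. The algorithm needs neither the horizon nor any information about $\rho$.

## 3.2 Uniform Quantum Fisher Efficiency

Part (b) of the following theorem is our main result. Parts (a) and (c) show that the same rule converges and retains local efficiency, in the customary sense of truncated loss.

**Theorem 3.2.1.** *There are absolute constants $C$ and $\eta_0>0$ such that, for every $N\ge2$, every $\eta\in(0,\eta_0]$ and every state $\rho$ on $\mathbb C^N$, Algorithm 1 has the following properties.*

*(a) $\hat\rho_n\to\rho$ almost surely.*

*(b) For every $n\ge1$,*
$$n\,\mathbb E D(\rho\|\hat\rho_n)\le(1+C\eta)\,\Gamma_n(\rho)+C\eta^{-11}N^3 .$$

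*(c) If $\rho$ has full rank and the measurements in line 3 are greedy, then for every $m<\infty$,*
$$\limsup_{n\to\infty}\mathbb E\min\{m,\ nD(\rho\|\hat\rho_n)\}\le(1+C\eta)\,c(\rho).$$

*Proof.* We follow the moving target $A_t=\rho+s_t$ through the quantities
$$D_t=D(A_t\|\sigma_t),\qquad H_t=H(A_t,\sigma_t),\qquad\chi_t=\|A_t-\sigma_t\|^2_{\sigma_t}.$$
A descent step lowers $D_t$ by about $\chi_t/t$, and the sharp constant requires $\chi_t$ to be about $2D_t$. In place of a local Taylor expansion we use the global inequality
$$\chi_t\ge2(1-\eta)D_t-2\eta^{-2}H_t, \tag{3.4}$$
proved in Appendix A.2. Put $Q=NS/\eta=\eta^{-8}N^3$, and let $\mathbb E_t$ denote expectation given the first $t$ outcomes.

*Initial phase.* Let $t\le t_0$. By (3.2), $\mathbb E\|X_t\|_2^2\le2N^2$. Raising eigenvalues to $s_t$ is the Hilbert-Schmidt projection onto the convex set $\{B\succeq s_t\}$, which contains $A_t$. Hence
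$$\mathbb E\|A_t-\sigma_t\|_2^2\le2N^2/t+Ns_t^2 .$$
Both $d(a,b)$ and $(\sqrt a-\sqrt b)^2$ are at most $(a-b)^2/b$. Since $t\le2NS$, it follows that
$$t\,\mathbb ED_t\le5NS,\qquad t\,\mathbb EH_t\le5NS\qquad(t\le t_0). \tag{3.5}$$

*One step with a fixed target.* Let $t\ge t_0$, and drop the subscripts on $A,\sigma,s$. Note that $\operatorname{tr}A\le2$. Put
$$\gamma=\frac{1+\eta}t,\qquad Y=X_{t+1}-\sigma,\qquad\tilde\sigma=\sigma+\gamma Y .$$
Admissibility gives $\gamma\|\sigma^{-1/2}Y\sigma^{-1/2}\|\le4N/(\eta S)\le\eta$, so $\tilde\sigma\succeq(1-\eta)\sigma$. Applying the resolvent identity twice,
$$(\tilde\sigma+x)^{-1}-R=-\gamma RYR+\gamma^2RY(\tilde\sigma+x)^{-1}YR\preceq-\gamma RYR+\frac{\gamma^2}{1-\eta}RYRYR .$$
The integral of the left side against $dx$ is $\log\sigma-\log\tilde\sigma$. Its integral against $\sqrt x\,dx/\pi$ is $\sqrt\sigma-\sqrt{\tilde\sigma}$. The changes of $D(A\|\cdot)$ and $H(A,\cdot)$ are therefore bounded by their linear terms plus the resulting quadratic terms.

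For the linear terms, note that $\mathbb E_tY=A-\sigma-s$ and $\|s\|_\sigma^2=s^2\operatorname{tr}\sigma^{-1}\le Ns$. The derivative of $D(A\|\cdot)$ in this direction is
$$-\langle A-\sigma,\ A-\sigma-s\rangle_\sigma\le-(1-\eta)\chi_t+Ns/\eta .$$
The function $H(A,\cdot)$ is convex and vanishes at $A$, so its derivative in the direction $A-\sigma$ is at most $-H_t$. Its derivative in the direction $-s$ is $s\langle\sqrt{a/b}-1\rangle\le\sqrt{NsH_t}$. We bound this using
$$\frac2t\sqrt{Nsh}\le\frac{\eta h}{8t}+\frac{8Q}{t^2}\qquad(h\ge0). \tag{3.6}$$

For the quadratic terms, use $YRY\preceq(1+\eta)XRX+(2/\eta)\sigma R\sigma$. The first summand produces $T_D$ and $T_H$. The second produces, respectively, $\operatorname{tr}A/2\le1$ and $\operatorname{tr}[\sqrt A\sqrt\sigma]/4\le1+H_t$.

We also need to replace $\Gamma(\sigma)$ in (3.3). Both $A$ and $\sigma$ dominate $s$. By the Hoffman-Wielandt inequality for $\sqrt A$ and $\sqrt\sigma$, their ordered eigenvalues satisfy
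$$\sum_i|\log q_i-\log a_i|\le\frac2{\sqrt s}\sum_i|\sqrt{q_i}-\sqrt{a_i}|\le2\sqrt{NH_t/s}\le N+H_t/s .$$
Since $s\ge N^2/t$, inequality (2.3) gives
$$\Gamma(\sigma)\le(1+\eta)\Gamma_t(\rho)+\frac{4N^2}\eta\Big(N+\frac{H_t}s\Big).$$
We collect these estimates, using $N^2/(\eta^2st)=\eta^5$ and taking $\eta_0$ small:
$$\mathbb E_tD(A\|\tilde\sigma)\le D_t-\frac{1-\eta^2}t\chi_t+\frac{C\eta^5}t(\chi_t+H_t)+\frac{(1+C\eta)\Gamma_t(\rho)+CQ}{t^2},$$
$$\mathbb E_tH(A,\tilde\sigma)\le\Big(1-\frac{1+3\eta/4}t\Big)H_t+\frac{C\eta^5}t\chi_t+\frac{CQ}{t^2}.$$

*Moving the floor.* Both $d(a,b)$ and $(\sqrt a-\sqrt b)^2$ decrease in $b$ on $(0,a]$. Since $A\succeq s_{t+1}$, replacing $\tilde\sigma$ by $\sigma_{t+1}$ increases neither divergence.

Next, replacing $A$ by $A_{t+1}$ lowers each eigenvalue $a$ to $a'=a-\delta$, where $\delta=s_{t+1}/t$. By convexity in $a$, the two scalar functions increase by at most $\delta\log(b/a')$ and $\delta(\sqrt{b/a'}-1)$. Each of these is at most $2\delta|\sqrt b-\sqrt{a'}|/\sqrt{s_{t+1}}$. Each divergence therefore increases by at most $(2/t)\sqrt{NsH_{t+1}}$.

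Apply (3.6), solve for $\mathbb E_tH_{t+1}$, and substitute the result into the bound for $D_{t+1}$. With $V_t=(1+C\eta)\Gamma_t(\rho)+CQ$, this gives
$$\mathbb E_tH_{t+1}\le\Big(1-\frac{1+\eta/2}t\Big)H_t+\frac{C\eta^5}t\chi_t+\frac{CQ}{t^2}, \tag{3.7}$$
$$\mathbb E_tD_{t+1}\le D_t-\frac{1-\eta}t\chi_t+\frac CtH_t+\frac{V_t}{t^2}. \tag{3.8}$$

*Solving the recursions.* For $1<\alpha\le2$, $v\ge0$ and $t\ge t_0$, induction shows that
$$y_{t+1}\le\Big(1-\frac\alpha t\Big)y_t+\frac v{t^2}\quad\text{implies}\quad ty_t\le\max\Big\{t_0y_{t_0},\ \frac v{\alpha-1}\Big\}. \tag{3.9}$$
Let $\Phi_t=H_t+\eta^4D_t$. In the corresponding combination of (3.7) and (3.8), the coefficient of $\chi_t$ is $-\eta^4(1-C\eta)/t$. Substituting (3.4) yields a term $-(2-C\eta)\eta^4D_t/t$, and adds at most $C\eta^2H_t/t$. For small $\eta_0$ we obtain
$$\mathbb E_t\Phi_{t+1}\le\Big(1-\frac{1+\eta/4}t\Big)\Phi_t+\frac{\eta^4V_t+CQ}{t^2}. \tag{3.10}$$

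For $t_0\le t\le n$ we have $V_t\le V_n$. Thus (3.5), (3.9) and (3.10) give
$$t\,\mathbb EH_t\le t\,\mathbb E\Phi_t\le C(\eta^3V_n+Q/\eta).$$
Inserting this and (3.4) into (3.8),
$$\mathbb ED_{t+1}\le\Big(1-\frac{2-4\eta}t\Big)\mathbb ED_t+\frac{(1+C\eta)V_n+CQ/\eta^3}{t^2}.$$
Hence $n\,\mathbb ED_n\le(1+C\eta)V_n+CQ/\eta^3$. By (2.2),
$$D(\rho\|\hat\rho_n)\le D_n+H_n+2NS/n .$$
This proves (b) for $n\ge t_0$, and (3.5) covers smaller $n$.

For fixed $N$ and $\eta$ we have $V_t=O(\log t)$, so the last term of (3.10) is summable. Adding its tail sum to $\Phi_t$ gives a nonnegative supermartingale, so $\Phi_t$ converges almost surely. Since $\mathbb E\Phi_t\to0$, the limit is zero. Thus $H_t\to0$ and $\sigma_t\to\rho$, which proves (a).

*Local efficiency.* Let $\rho\succ0$. We first find a nearly optimal measurement that is eventually admissible.

For a finite POVM $\{E_\omega\}$, consider the operator $\mathcal F=\sum_\omega|E_\omega)(E_\omega|/\operatorname{tr}[\rho E_\omega]$ on the real Hilbert space of Hermitian matrices. By the Gauss-Markov theorem, every unbiased labelling has second moment $\mathbb E_\rho|X)(X|\succeq\mathcal F^{-1}$. Equality holds for $X_\omega=\mathcal F^{-1}(E_\omega)/\operatorname{tr}[\rho E_\omega]$.

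Let $X'$ be the two-level measurement for $\rho$, and let $X''$ attain $c(\rho)$ to within $\eta$. Use the POVM of $X'$ with probability $\eta$ and that of $X''$ otherwise. The mixture has $\mathcal F=\eta\mathcal F'+(1-\eta)\mathcal F''$. The second moment of its optimal labelling $X^\circ$ is therefore at most $\eta^{-1}$ times that of $X'$, and at most $(1-\eta)^{-1}$ times that of $X''$.

When the target and $\sigma$ both equal $\rho$ and $s=0$, we have $T_D=\frac12\mathbb E_\rho\|X\|_\rho^2$, and $T_H$ is also the mean of a positive quadratic form in $X$. By (A.3), at this point
$$T_D(X^\circ)\le\frac{T_D(X')+\eta}{1-\eta}<(1+4\eta)\Gamma(\rho)+\frac{6N^3}{\eta^2},\qquad T_H(X^\circ)\le\frac{N^3}{\eta^2}.$$
By continuity, $X^\circ$ satisfies (3.3) when $s$ is small and both $\sigma$ and the target are near $\rho$. For the remaining targets, once $\sigma$ is close enough to $\rho$, the ratio $\chi/s$ tends to infinity uniformly as $s\to0$, while $T_D$ and $T_H$ stay bounded. The condition on the labels also holds for small $s$. Hence there is a bounded neighborhood $\mathcal U$ of $\rho$ such that $X^\circ$ is admissible at $(\sigma,s_t)$ for all $\sigma\in\mathcal U$ and all large $t$.

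Shrink $\mathcal U$ so that on it
$$(1+\eta)^{-1}\rho\preceq\sigma\preceq(1+\eta)\rho,\qquad D(\rho\|\sigma)\le\tfrac{1+\eta}2\|\sigma-\rho\|_\rho^2 .$$
For $\sigma_t\in\mathcal U$ and large $t$, the floor is inactive in the next step, and a greedy $X$ satisfies
$$\mathbb E_\rho\|X\|_\rho^2\le(1+\eta)^2\big[(1+\eta)^2\,\mathbb E_\rho\|X^\circ\|_\rho^2+\eta\big].$$
Since $c(\rho)\ge1$, this implies $\mathbb E_\rho\|X-\rho\|^2_\rho\le2(1+C\eta)c(\rho)$.

Fix a large $T$. Let $y_t$ be the expectation of $\|\sigma_t-\rho\|_\rho^2$ times the indicator of the event $\sigma_T,\dots,\sigma_t\in\mathcal U$. Since $(1-\gamma)^2\le1-2/t$ for large $t$,
$$y_{t+1}\le\Big(1-\frac2t\Big)y_t+\frac{2(1+C\eta)c(\rho)}{t^2}.$$
Multiplying by $t(t-1)$ and summing gives $\limsup_t ty_t\le2(1+C\eta)c(\rho)$. The limit superior in (c) is therefore at most
$$(1+C\eta)c(\rho)+m\Pr[\sigma_t\notin\mathcal U\text{ for some }t\ge T].$$
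The probability tends to zero as $T\to\infty$, because $\sigma_t\to\rho$ almost surely. □

Parts (a) and (b) hold with the explicit two-level measurement. We make no claim about the cost of finding a greedy one.

## 3.3 A Finite-Sample Cramér-Rao Bound

No lower bound can hold for all learners at a single target, since a learner may simply guess that target. We therefore average over eigenbases, and allow the learner to know the spectrum. The argument is of van Trees type [7], carried out on the unitary group. Its two information inequalities are forms of the right logarithmic derivative bound [22] and of the Gill-Massar inequality [8].

**Theorem 3.3.1.** *Fix $n\ge1$ and a state $\rho$ on $\mathbb C^N$. Let $\bar{\mathcal R}$ be the risk of a learner at $U\rho U^\dagger$, averaged over Haar-random $U$. Every collective learner satisfies*
$$n\bar{\mathcal R}\ge\Lambda_n(\rho)-2N^2 .$$
*Every single-copy learner satisfies, for all $\eta\in(0,1]$,*
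$$n\bar{\mathcal R}\ge(1-\eta)\Gamma_n(\rho)-6\eta^{-2}N^3 .$$

*Proof.* Take $\rho=\operatorname{diag}(p_1\ge\dots\ge p_N)$. Expectations include the average over $U$. Put
$$\varphi_x(a)=\frac x{a+x},\qquad\Theta(x)=U^\dagger\varphi_x(\hat\rho_n)U-\varphi_x(\rho).$$
Formula (2.1) says that $d(a,b)=\int_0^\infty(a+x)(\varphi_x(a)-\varphi_x(b))^2\,dx/x$, and this remains true in $[0,\infty]$ when $b=0$. It gives the exact identity
$$D(U\rho U^\dagger\|\hat\rho_n)=\int_0^\infty\sum_{i,j}(p_i+x)|\Theta_{ij}(x)|^2\,\frac{dx}x .$$
For $s>0$ define
$$b_i(x)=\mathbb E\,\Theta_{ii}(x),\qquad\beta_i=\int_s^\infty|b_i|\frac{dx}x,\qquad z_{ij}=p_i\int_s^\infty\mathbb E|\Theta_{ij}|^2\frac{dx}x .$$
Cauchy-Schwarz gives $\int_s^\infty b_i^2\,dx\ge s\beta_i^2$, so
$$\bar{\mathcal R}\ge\sum_{i<j}z_{ij}+s\sum_i\beta_i^2. \tag{3.11}$$

*Information about rotations.* Fix $i<j$ and let $e=|i\rangle\langle j|$. Let $\nabla$ be the complexified left-invariant vector field on the unitary group associated with $e$. For a fixed matrix $B$,
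$$\nabla(U\rho U^\dagger)=(p_j-p_i)UeU^\dagger,\qquad\nabla(U^\dagger BU)_{ij}=(U^\dagger BU)_{ii}-(U^\dagger BU)_{jj}.$$
Let $f$ be the density of the learner's outcomes given $U$. Where $f=0$ we also have $\nabla f=0$, since $f$ is smooth and nonnegative in $U$. Define $n_{ij}$ by $\mathbb E|\nabla f/f|^2=p_in_{ij}$. If $p_i=0$, then $\nabla f=0$ and we set $n_{ij}=0$. We claim that
$$n_{ij}\le n\ \ \text{(collective)},\qquad\sum_{i:\,i<j}n_{ij}\le n\ \text{ for each }j\ \ \text{(single-copy)}. \tag{3.12}$$

To prove this, fix $U$ and absorb it into the POVM density $E$. In the collective case, let $e^{(n)}$ be the sum of $e$ over the $n$ tensor factors. Since $\rho e=p_ie$,
$$\nabla f=\frac{p_j-p_i}{p_i}\operatorname{tr}[E\rho^{\otimes n}e^{(n)}],\qquad\text{so}\qquad\frac{|\nabla f|^2}f\le\operatorname{tr}[E\,e^{(n)\dagger}\rho^{\otimes n}e^{(n)}].$$
The right side integrates over outcomes to $np_i$, because $\operatorname{tr}[\rho e]=0$.

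For a POVM on one copy we have $|\nabla f|^2\le p_i^2|E_{ij}|^2\le p_i^2E_{ii}E_{jj}$ and $f=\sum_kp_kE_{kk}$. The sum over $i<j$ of $|\nabla f|^2/(p_if)$ is thus at most $E_{jj}$, which integrates to one. The scores of successive outcomes are martingale differences, so their second moments add. This proves (3.12).

*Integration by parts.* Haar invariance gives $\int\nabla(f\Theta_{ij})\,dU=0$. Put $g(x)=\varphi_x(p_j)-\varphi_x(p_i)\in[0,1]$. Integrating over outcomes and applying Cauchy-Schwarz,
$$(g+b_j-b_i)^2\le p_in_{ij}\,\mathbb E|\Theta_{ij}|^2 .$$
With $\lambda_{ij}=\log\frac{p_i+s}{p_j+s}$, we have $\int_s^\infty g\,dx/x=\lambda_{ij}$. Moreover,
$$1-g=\frac{p_j}{p_j+x}+\frac x{p_i+x},\qquad g\le\min\Big\{\frac x{p_j+x},\ \frac{p_i}{p_i+x}\Big\},$$
so that
$$\int_s^\infty g(1-g)\frac{dx}x\le\int_s^\infty\Big(\frac{p_j}{(p_j+x)^2}+\frac{p_i}{(p_i+x)^2}\Big)dx\le2 .$$
Since $(g+b_j-b_i)^2\ge g^2-2|b_i|-2|b_j|$, we conclude that
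$$\lambda_{ij}\le n_{ij}z_{ij}+2+2\beta_i+2\beta_j. \tag{3.13}$$

*Summation.* For a collective learner take $s=N/n$. Summing (3.13), and using $2\beta\le\beta^2+1$ with (3.11), gives
$$\Lambda_n(\rho)\le n\sum_{i<j}z_{ij}+N^2+2N\sum_i\beta_i\le n\bar{\mathcal R}+2N^2 .$$

For a single-copy learner take $s=N^2/n$. For each $j$, (3.12) and Cauchy-Schwarz give $\big(\sum_{i<j}\sqrt{n_{ij}z_{ij}}\big)^2\le n\sum_{i<j}z_{ij}$. Take square roots in (3.13), sum over $i$, square, and sum over $j$:
$$\Gamma_n(\rho)\le(1+\eta)\,n\sum_{i<j}z_{ij}+\frac2\eta\Big(N^3+2N^2\sum_i\beta_i\Big).$$
Since $4\beta/\eta\le\beta^2+4/\eta^2$, the right side is at most $(1+\eta)n\bar{\mathcal R}+6N^3/\eta^2$ by (3.11). Dividing by $1+\eta$ completes the proof. □

Thus the leading term $\Gamma_n$ in Theorem 3.2.1 cannot be improved by any rule that measures one copy per step, even one that is told the spectrum.

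## 3.4 Collective Batch Descent

A batch of copies measured jointly attains the smaller functional $\Lambda_n$. We use the measurement obtained by randomly purifying the copies [17] and applying Hayashi's covariant measurement [10], a combination introduced for tomography in [15]. We construct this POVM directly below. The new ingredient is the evaluation of its relative entropy risk.

**Theorem 3.4.1.** *For every $N\ge2$ and $n\ge1$ there is a collective learner such that, for every state $\rho$ on $\mathbb C^N$,*
$$n\,\mathbb ED(\rho\|\hat\rho_n)\le\Lambda_n(\rho)+CN^2 .$$

*Proof.* For $n<32$ the maximally mixed estimate suffices, since its loss is at most $\log N$. Let $n\ge32$ and $\nu=n-\sqrt{2n\log n}\ge n/2$. Let $G$ be an $N\times N$ matrix of independent standard complex Gaussians.

*The measurement.* On $k$ copies, let $\Pi_\lambda$ be the Schur-Weyl projectors. Let $d_\lambda$ and $m_\lambda$ be the dimensions of the corresponding representations of the symmetric and unitary groups. The unitary characters $\mathrm{ch}_\lambda$, extended polynomially to all matrices, satisfy $\operatorname{tr}[\Pi_\lambda B^{\otimes k}]=d_\lambda\mathrm{ch}_\lambda(B)$. For a matrix $M$ define the positive operator
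$$E_k(M)=\frac1{k!}\sum_\lambda\frac{d_\lambda}{m_\lambda}\Pi_\lambda(MM^\dagger)^{\otimes k}.$$
Schur orthogonality gives, for Haar-random $V$,
$$\operatorname{tr}[E_k(M)\rho^{\otimes k}]=\frac1{k!}\sum_\lambda\frac{d_\lambda^2}{m_\lambda}\mathrm{ch}_\lambda(M^\dagger\rho M)=\frac1{k!}\,\mathbb E_V\big|\operatorname{tr}[M^\dagger\sqrt\rho\,V]\big|^{2k}.$$
The right side has mean one when $M=G$. Tensor powers of states span the permutation-invariant operators, so $\mathbb EE_k(G)$ is the identity. Hence $E_k$ is a POVM density with respect to the law of $G$.

The learner draws $k$ from the Poisson law of mean $\nu$. If $k\le n$, it measures $E_k$, obtains $M$, and returns the normalization of $W=MM^\dagger+N$. If $k>n$, it returns the maximally mixed state. The latter event has probability at most $e^{-(n-\nu)^2/(2n)}=1/n$. At a cost of $(\log N)/n$ in risk, we may therefore analyze the procedure as if every $k$ were allowed.

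The Poisson mixture of the outcome densities is the density of $\sqrt{\nu\rho}\,V+G$. This follows from
$$\sum_k\frac{\nu^k|z|^{2k}}{(k!)^2}=\int_0^{2\pi}e^{2\sqrt\nu\operatorname{Re}(ze^{i\theta})}\frac{d\theta}{2\pi},$$
with the phase absorbed into $V$. As $MM^\dagger$ is unchanged when $M$ is multiplied on the right by a unitary, we may take $M=\sqrt{\nu\rho}+G$.

*The risk.* Put
$$A=\nu\rho+N,\qquad M_\tau=\sqrt{\nu\rho}+\sqrt\tau\,G,\qquad W_\tau=M_\tau M_\tau^\dagger+N,\qquad h(\tau)=\mathbb E\operatorname{tr}[W_\tau\log W_\tau-W_\tau].$$
Differentiation gives $h'(1)=\mathbb E\operatorname{Re}\operatorname{tr}[G^\dagger(\log W)M]$. Expanding $A=(M-G)(M-G)^\dagger+N$ inside $\operatorname{tr}[A\log W]$, we obtain
$$\mathbb ED(A\|W)=h(0)-h(1)+2h'(1)-\mathbb E\operatorname{tr}[G^\dagger(\log W)G]. \tag{3.14}$$

Since $W_\tau\succeq N$, the function averaged in $h$ is smooth in $M_\tau$, with derivatives of polynomial growth. We may thus compute $h'$ from the heat equation. An independent Gaussian perturbation $\epsilon G'$ of $M_\tau$ has second-order coefficient
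$$\operatorname{tr}[G'G'^\dagger\log W_\tau]+\tfrac12\|M_\tau G'^\dagger+G'M_\tau^\dagger\|^2_{W_\tau}.$$
Averaging it, and writing $w_i$ for the eigenvalues of $W_\tau$, gives
$$h'(\tau)=\mathbb E\Big[N\log\det W_\tau+\frac12\sum_{i,j}(w_i+w_j-2N)\frac{\log w_i-\log w_j}{w_i-w_j}\Big].$$
The quotient is read as $1/w_i$ when $w_i=w_j$, and it is always at most $1/N$. With $\ell=|\log(w_i/w_j)|$, its product with $w_i+w_j$ is $\ell\coth(\ell/2)\in[\ell,\ell+2]$. Hence
$$\big|h'(\tau)-\mathbb E[N\log\det W_\tau+\Lambda(W_\tau)]\big|\le N^2 .$$

Let $\vartheta=2+2\|G\|^2/N$. The standard bound $\mathbb E\|G\|^4\le CN^2$ [20, Section 4.4] gives $\mathbb E\vartheta^2\le C$. From $(B+B')(B+B')^\dagger\preceq2BB^\dagger+2B'B'^\dagger$ we get
$$\vartheta^{-1}A\preceq W_\tau\preceq\vartheta A\qquad(0\le\tau\le1).$$
The logarithms of the ordered eigenvalues of $W_\tau$ and $A$ therefore differ by at most $\log\vartheta$, so
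$$|h'(\tau)-N\log\det A-\Lambda(A)|\le CN^2 .$$
Operator monotonicity gives $\log W\succeq\log A-\log\vartheta$. Together with $\|G\|_2^2\le N^2\vartheta$, this yields
$$\mathbb E\operatorname{tr}[G^\dagger(\log W)G]\ge N\log\det A-CN^2 .$$
The determinants cancel in (3.14), leaving $\mathbb ED(A\|W)\le\Lambda(A)+CN^2$.

The first inequality of (2.2), with $s=N$, now gives
$$\nu\,\mathbb ED(\rho\|W/\nu)=\mathbb ED(\nu\rho\|W)\le\Lambda(A)+CN^2\le\Lambda_n(\rho)+CN^2 .$$
Finally, $n/\nu\le1+C\sqrt{(\log n)/n}$ and $\Lambda_n(\rho)\le N^2\log(1+n)$. Replacing the prefactor $\nu$ by $n$ therefore costs at most $CN^2$. □

In the untruncated procedure, $X=(MM^\dagger-N)/\nu$ is unbiased for $\rho$, and $W/\nu=X+2N/\nu$. The estimate is thus one step of (3.1) with unit learning rate, followed by a shift that plays the role of the floor.

# Chapter 4. Applications

## 4.1 Minimax Risk

Let $\mathcal R^{\rm single}_n$ and $\mathcal R^{\rm coll}_n$ be the smallest worst-case risks over all states on $\mathbb C^N$, for single-copy and collective learners respectively. Define
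$$\kappa_N=\max_{1\ge x_1\ge\dots\ge x_N\ge0}\ \sum_j\Big(\sum_{i<j}\sqrt{x_i-x_j}\Big)^2 .$$
The objective is concave. Taking $\lceil N/2\rceil$ coordinates equal to one and the rest zero shows that $\kappa_N\ge N^3/8$. Bounding each square root by one shows that $\kappa_N\le N^3/3$.

**Corollary 4.1.1.** *With absolute implied constants, for all $N\ge2$ and $n\ge1$,*
$$\mathcal R_n^{\rm coll}=\frac{\lfloor N^2/4\rfloor\log(1+n/N^2)+O(N^2)}n .$$
*If $L=\log(n/N^3)\ge1$, then*
$$\mathcal R_n^{\rm single}=\frac{\kappa_NL}n\big(1+O(L^{-1/12})\big),$$
*and Algorithm 1 with $\eta=\eta_0L^{-1/12}$ attains this.*

*Proof.* Let $r=\lfloor N/2\rfloor$. We have
$$\Lambda_n(\rho)=\sum_i(N+1-2i)\log(1+np_i/N).$$
The positive coefficients sum to $r(N-r)=\lfloor N^2/4\rfloor$, and each is at most $N-1$. Dropping the other terms and applying Jensen's inequality gives $\Lambda_n(\rho)\le\lfloor N^2/4\rfloor\log(1+4n/N^2)$. A flat spectrum of rank $r$ gives at least $\lfloor N^2/4\rfloor\log(1+2n/N^2)$. Theorems 3.3.1 and 3.4.1 now yield the first formula.

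For the second, $\Gamma_n(\rho)=F(x)$ with $x_i=\log(1+np_i/N^2)\in[0,L+Np_i]$. Thus $x$ is within $\ell_1$ distance $N$ of the cube $[0,L]^N$, on which the maximum of $F$ is $\kappa_NL$.

Conversely, let $x^*$ attain $\kappa_N$, and take $p_i\propto e^{Lx_i^*}$. Then $p_i\ge e^{-L}/N=N^2/n$. Up to a common constant, $\log(p_i+N^2/n)$ therefore differs from $Lx_i^*$ by at most $\log2$. Applying (2.3) in both directions gives
$$\Big|\sup_\rho\sqrt{\Gamma_n(\rho)}-\sqrt{\kappa_NL}\Big|\le\sqrt2\,N^{3/2}.$$
Now use Theorem 3.2.1(b) with $\eta=\eta_0L^{-1/12}$, Theorem 3.3.1 with $\eta=L^{-1/3}$, and $\kappa_N\ge N^3/8$. □

Both minimax risks are nonincreasing in $n$. Inverting the two formulas gives the sample complexities stated in the abstract.

## 4.2 Rank-Deficient and Least Favorable States

For a fixed target of rank $r<N$, as $n\to\infty$,
$$\Gamma_n(\rho)=r^2(N-r)\log n+O_\rho(1),\qquad\Lambda_n(\rho)=r(N-r)\log n+O_\rho(1).$$
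On the unitary orbit of such a state, no learner has worst-case risk $O(1/n)$. The optimal order is $(\log n)/n$, and collective measurements improve the leading constant by exactly the factor $r$.

The first-order conditions of the concave program give $\kappa_2=1$, $\kappa_3=4$ and $\kappa_4=28/3$. For one qubit, single-copy descent therefore has the same leading minimax constant as the best collective learner.

For two qubits the maximizer is $(1,1,4/9,0)$, which corresponds to a spectrum of order $(1,1,n^{-5/9},n^{-1})$. Fixed rank-deficient states give at most $\max_r r^2(4-r)=9<28/3$. For single-copy learners, the minimax constant is thus set by states whose spectrum changes with the sample size, and an analysis at fixed targets does not detect it.

# Bibliography

[1] S. Amari. "Natural gradient works efficiently in learning". In: *Neural Computation* 10 (1998), pp. 251–276.

[2] S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke. "When does adaptivity help for quantum state learning?" In: *FOCS* (2023).

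[3] C. Ferrie and R. Blume-Kohout. "Minimax quantum tomography: estimators and relative entropy bounds". In: *Physical Review Letters* 116 (2016), 090407.

[4] S. T. Flammia and R. O'Donnell. "Quantum chi-squared tomography and mutual information testing". In: *Quantum* 8 (2024), 1381.

[5] P. E. Frenkel. "Integral formula for quantum relative entropy implies data processing inequality". In: *Quantum* 7 (2023), 1102.

[6] A. Fujiwara. "Strong consistency and asymptotic efficiency for adaptive quantum estimation problems". In: *Journal of Physics A* 39 (2006), 12489.

[7] R. D. Gill and B. Y. Levit. "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound". In: *Bernoulli* 1 (1995), pp. 59–79.

[8] R. D. Gill and S. Massar. "State estimation for large ensembles". In: *Physical Review A* 61 (2000), 042312.

[9] J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu. "Sample-optimal tomography of quantum states". In: *IEEE Transactions on Information Theory* 63 (2017), pp. 5628–5641.

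[10] M. Hayashi. "Asymptotic estimation theory for a finite-dimensional pure state model". In: *Journal of Physics A* 31 (1998), 4633.

[11] J. Kahn and M. Guţă. "Local asymptotic normality for finite dimensional quantum systems". In: *Communications in Mathematical Physics* 289 (2009), pp. 597–652.

[12] N. Ning. "Constructive finite-sample collective quantum inference". arXiv:2611.36341 (2026).

[13] M. Nussbaum and A. Szkoła. "The Chernoff lower bound for symmetric quantum hypothesis testing". In: *Annals of Statistics* 37 (2009), pp. 1040–1057.

[14] S. Patel, F. Sbahi, A. Martinez, D. Saberi, J. Yoo, G. Roeder, and G. Verdon. *Generative Modelling of Quantum Processes via Quantum-Probabilistic Information Geometry*. Technical Report UCB/EECS-2022-256, University of California, Berkeley, 2022.

[15] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. "Mixed state tomography reduces to pure state tomography". arXiv:2511.15806 (2025).

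[16] F. M. Sbahi et al. "Provably efficient variational generative modeling of quantum many-body systems via quantum-probabilistic information geometry". arXiv:2206.04663 (2022).

[17] E. Tang, J. Wright, and M. Zhandry. "Conjugate queries can help". arXiv:2510.07622 (2025).

[18] M. Tsang. "Approaching the ultimate limit of quantum multiparameter estimation by many-body physics". arXiv:2603.17955 (2026).

[19] G. Verdon et al. "Quantum Hamiltonian-based models and the variational quantum thermalizer algorithm". arXiv:1910.02071 (2019).

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] Y. Yang, G. Chiribella, and M. Hayashi. "Attaining the ultimate precision limit in quantum state estimation". In: *Communications in Mathematical Physics* 368 (2019), pp. 223–293.

[22] H. P. Yuen and M. Lax. "Multiple-parameter quantum estimation and measurement of nonselfadjoint observables". In: *IEEE Transactions on Information Theory* 19 (1973), pp. 740–750.

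# Appendix

## A.1 Admissibility of the Two-Level Measurement

Every weight $u_{ji}$ is at least $\eta/N$, so $\|X\|\le N/\eta$. This gives the condition on the labels.

Work in the eigenbasis of $\sigma$, and put $r_i=A_{ii}/q_i$ and $v_{ij}=\mathbb E_\rho|X_{ij}|^2$. Keeping only the diagonal entries in $\chi$, we have
$$\sum_iq_i(r_i-1)^2\le\chi,\qquad\text{and hence}\qquad\sum_ir_i^2\le2\Big(N+\frac\chi s\Big).$$
Each label makes $XRX$ diagonal, and $\mathbb E_\rho(XRX)_{ii}=\sum_jv_{ij}/(q_j+x)$.

### Relative Entropy Term

With $k(a,b)=\int_0^\infty(a+x)^{-2}(b+x)^{-1}dx$, we have
$$T_D=\sum_{i,j}r_iq_i\,v_{ij}\,k(q_i,q_j).$$
The kernel satisfies $k(a,b)\le1/(ab)$. For $a\ge b$ it also satisfies
$$a^2k(a,b)\le\frac{a\log(a/b)}{a-b}\le1+\log\frac ab .$$
By (3.2) and $\rho_{ii}\le r_iq_i$, the two terms belonging to a pair $i<j$ contribute at most
$$\big(r_iq_ik(q_i,q_j)+r_jq_jk(q_j,q_i)\big)\Big(\frac{r_iq_i}{u_{ji}}+\frac{r_jq_j}{u_{ij}}\Big)\le\frac{r_i^2\ell_{ij}}{u_{ji}}+\frac N\eta(r_i+r_j)^2 .$$
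A diagonal term contributes at most $Nr_j^2/\eta$. Therefore
$$T_D\le\sum_{i<j}\frac{r_i^2\ell_{ij}}{u_{ji}}+\frac{2N^2}\eta\sum_ir_i^2. \tag{A.1}$$

The choice of weights gives $\sum_{i<j}\ell_{ij}/u_{ji}\le\Gamma(\sigma)/(1-\eta)$. In the first sum of (A.1), use $r_i^2\le1+\eta+(2/\eta)(r_i-1)^2$. In the terms containing $(r_i-1)^2$, use $\ell_{ij}\le q_i/s$ and $u_{ji}\ge\eta/N$. We obtain
$$T_D\le\frac{1+\eta}{1-\eta}\Gamma(\sigma)+\frac{2N^2\chi}{\eta^2s}+\frac{4N^2}\eta\Big(N+\frac\chi s\Big),$$
which implies the first inequality of (3.3).

### Hellinger Term

Here the kernel is
$$\frac2\pi\int_0^\infty\frac{\sqrt x\,dx}{(a+x)^2(b+x)}=\frac1{\sqrt a\,(\sqrt a+\sqrt b)^2}\le\frac1{\sqrt a\,(a+b)} .$$
We have $(\sqrt A)_{ii}\le\sqrt{r_iq_i}$ and $v_{ij}\le(N/\eta)\max\{r_i,r_j\}(q_i+q_j)$. Hence
$$T_H\le\frac N\eta\sum_{i,j}\max\{r_i,r_j\}^{3/2}. \tag{A.2}$$
Each summand is at most $1+r_i^2+r_j^2$. Thus $T_H\le5N^2(N+\chi/s)/\eta$, which implies the second inequality of (3.3).

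The derivations of (A.1) and (A.2) also apply when $\sigma=\rho\succ0$ and $s=0$. In that case every $r_i$ equals one, and
$$T_D\le\frac{\Gamma(\rho)}{1-\eta}+\frac{2N^3}\eta,\qquad T_H\le\frac{N^3}\eta. \tag{A.3}$$

## A.2 Relative Entropy and the BKM Norm

The following lemma implies (3.4). Its proof counts eigenvalues of a matrix pencil, in the spirit of Frenkel's integral formula [5].

**Lemma A.2.1.** *For $A,B\succ0$ and $\eta\in(0,1)$,*
$$D(A\|B)\le\frac{\|A-B\|_B^2}{2(1-\eta)}+\frac{H(A,B)}{\eta^2}.$$

*Proof.* Put $\Delta=A-B$, $R=(B+x)^{-1}$ and $Z=R^{1/2}\Delta R^{1/2}$. Since $\langle a_i|\Delta|b_k\rangle=(a_i-b_k)\langle a_i|b_k\rangle$, formula (2.1) gives
$$D(A\|B)=\int_0^\infty x\operatorname{tr}[(A+x)^{-1}\Delta R^2\Delta]\,dx=\int_0^\infty\operatorname{tr}[xR\,Z^2(1+Z)^{-1}]\,dx .$$
Integration by parts gives $\int_0^\infty\operatorname{tr}[xRZ^2]\,dx=\frac12\|\Delta\|_B^2$.

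Evaluate the trace in an eigenbasis of $Z$. The eigenvalues that are at least $-\eta$ contribute at most $\|\Delta\|_B^2/(2(1-\eta))$ to the integral. Since
$$1+Z=R^{1/2}(A+x)R^{1/2}\succeq xR,$$
each remaining eigenvalue lies in $(-1,-\eta)$ and contributes at most one to the integrand.

By Sylvester's law of inertia, the number of these eigenvalues equals the number of eigenvalues of $(1-\eta)B-A$ that exceed $\eta x$. Their total contribution is therefore at most $\eta^{-1}\operatorname{tr}[((1-\eta)B-A)_+]$.

For any projector $P$ we have $\|P\sqrt B\|_2\le\|P\sqrt A\|_2+\sqrt{H(A,B)}$, so
$$\operatorname{tr}[PB]\le\frac{\operatorname{tr}[PA]}{1-\eta}+\frac{H(A,B)}\eta .$$
Taking $P$ to project onto the positive part of $(1-\eta)B-A$ gives $\operatorname{tr}[((1-\eta)B-A)_+]\le H(A,B)/\eta$, which completes the proof. □
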